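\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\by{\bar y}
\def\bx{\bar x}

\begin{document}

\title{The ellipsoid method and big $M$:\\ a quadratic lower bound and a subquadratic example}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Todd strengthened the ellipsoid method for linear inequalities with a ``best'' lower bound and with steps that decrease weights, and observed iteration counts growing like $n^{1.7}$ on random problems in $n$ variables. We study these algorithms under the big $M$ initialization, assuming that the weights on the artificial bounds are never increased. For fixed $M\ge1000$, with high probability they need $\Omega(n^2)$ iterations on Todd's own infeasible test problems, conditioned on the planted point lying well inside the box. This remains true if the search for lower bounds uses a small multiple of $n$ directions. On the other hand, for a randomly rotated infeasible simplex and $1000\le M\le n^{1/3}$, the oblivious algorithm takes $n^2/M$ iterations, up to a logarithmic factor. At $M=n^{1/3}$ this is $n^{5/3}$, while with only the dual vectors of Burrell and Todd it needs $\Omega(n^2)$.
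\end{abstract}

\section{Introduction}\label{sec:intro}

The ellipsoid method of Yudin and Nemirovski \cite{yn} and Shor \cite{shor}, with which Khachiyan \cite{kha} solved linear programming in polynomial time, takes on the order of $n^2$ iterations to halve the mean radius of its ellipsoid in $\R^n$. Attempts to speed it up began at once, with deep and two-sided cuts \cite{sg,bgt}. Burrell and Todd \cite{bt} wrote the ellipsoid as a weighted sum of quadratic inequalities, one for each constraint, and obtained the second side of each cut from a dual vector. On this basis Lamperski, Freund, and Todd \cite{lft} built the oblivious ellipsoid algorithm (OEA), which certifies the infeasibility of $m$ inequalities in $O(m^2)$ iterations, up to a logarithmic factor. Other analyses of ellipsoid methods that yield certificates \cite{nor,dvz} also give quadratic bounds.

Todd \cite{todd} treated the OEA and the standard ellipsoid algorithm (SEA) as coordinate descent on the weights. He optimized each lower bound over a line of dual vectors, and he let the SEA decrease or drop weights. In his experiments the number of iterations grew with an exponent between $1.7$ and $1.8$. The decrease steps helped considerably and the best lower bound only a little.

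This leaves open whether the new ingredients change the order of growth. The lower bounds we know of do not decide the matter. Traub and Wo\'zniakowski \cite{tw} show that the classical method can take arbitrarily many iterations in fixed dimension, and results such as that of Sun and Ye \cite{sy} concern coordinate descent in a prescribed order on a fixed function. Here the function being minimized changes with every new lower bound, and a single two-sided cut can shrink the volume by an arbitrarily large factor.

We give two answers, both for the big $M$ initialization, which adds the bounds $|y_i|\le M$ and starts from the ball around this box. We make one restriction throughout: {\em the violated constraint is always chosen among the original ones}, so that the weight on an artificial bound is never increased. Our systems are infeasible, so such a constraint always exists.

First, on the infeasible random problems of \cite{todd}, with the planted point conditioned to lie in the box of half the size, these algorithms need $\Omega(n^2/M^3)$ iterations with high probability, for $1000\le M\le n^{1/3}$ (Theorem \ref{th:random}). For fixed $M$, then, the observed exponent cannot persist. The bound allows any rule for choosing violated constraints after the first $O(n)$ choices, any decrease of an original weight that does not increase the volume, and searches for lower bounds in a small multiple of $n$ directions of the kind Todd uses.

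Second, the dependence on $M$ is real. For an infeasible regular simplex in random position, the OEA takes $n^2/M$ iterations, up to a logarithmic factor, over the same range of $M$ (Theorem \ref{th:simplex}). Thus a {\em larger} starting box makes it polynomially faster, and the exponent falls to $5/3$. The gain is due to the best lower bound: for $M\ge n^{1/3}$, the same algorithm using only the dual vectors of \cite{bt} needs $\Omega(n^2)$ iterations.

Section \ref{sec:alg} describes the algorithms. Section \ref{sec:weak} identifies states in which all available lower bounds are weak, and Section \ref{sec:lower} shows that it takes a long time to leave them. We treat the random problems in Section \ref{sec:random} and the simplex in Section \ref{sec:simplex}.

\section{The algorithms and their dual vectors}\label{sec:alg}

The material of this section is from \cite{bt,todd}, except that we do not rescale the weights and we allow more dual vectors. We write $e$ for the vector of ones, $e_j$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean or operator norm.

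Let $A$ be $n\times m$ with columns $a_j$, and let $A^Ty\le u$ be infeasible. After dividing the variables by $M$, the artificial bounds are $-e\le y\le e$. A {\em state} consists of lower bounds $l<u$ and weights $b\ge0$, $d\ge0$. Its ellipsoid is given by
\begin{equation}\label{eq:ell}
\sum_{i=1}^n b_i(y_i^2-1)+\sum_{j=1}^m d_j(a_j^Ty-l_j)(a_j^Ty-u_j)\le0 .
\end{equation}
Initially $b=e$, $d=0$ and $l_j=-\|a_j\|_1$. We shall only need formulae for $b=e$. Put $D:={\rm Diag}(d)$, $H:=I+ADA^T$ and $B:=H^{-1}$, and write (\ref{eq:ell}) as $(y-\by)^TH(y-\by)\le f$. Define
\begin{gather*}
v:=(u-l)/2,\qquad s:=u-A^T\by,\qquad t:=v-s,\qquad \bx:=Dt,\qquad p:=Dv,\\
q_j:=v_j^2-t_j^2=s_j(v_j+t_j),\qquad h_j:=a_j^TBa_j\le\min\{\|a_j\|^2,1/d_j\}.
\end{gather*}
The center $\by$ minimizes the left-hand side of (\ref{eq:ell}), with value $-f$. Hence $\by=-A\bx$ and
\begin{equation}\label{eq:f}
f=n-\|\by\|^2+d^Tq=n+\|\by\|^2+2u^T\bx+s^TDs .
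\end{equation}
Up to a constant, twice the logarithm of the volume is $g:=n\ln f-\ln\det H$. If $d_j$ changes by $\Delta$, then $\det H$ is multiplied by $1+\Delta h_j$, both $h_j$ and $t_j$ are divided by it, and
\begin{equation}\label{eq:update}
\by^+=\by-\Delta t_j^+Ba_j,\qquad
f^+-f=\Delta(v_j^2-t_jt_j^+)=\Delta q_j^+-\Delta^2h_j(t_j^+)^2 ,
\end{equation}
where a superscript $+$ marks new values. In particular $\partial g/\partial d_j=nq_j/f-h_j$.

\subsection{Lower bounds and certificates}

Any $x\in\R^m$, together with the multipliers $-Ax$ on the bounds, gives a dependence among the constraint normals. With $x_+$ and $x_-$ its positive and negative parts, its Farkas value is
\[
\Gamma(x):=u^Tx_+-l^Tx_-+\|Ax\|_1\ \ge\ u^Tx+\|Ax\|_1 .
\]
If $\Gamma(x)<0$, then $x$ certifies that the system with the bounds is infeasible. If $x_j=1$, then $u_j-\Gamma(x)$ is a valid lower bound on $a_j^Ty$. Let
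\[
w^i:=e_i-DA^TBa_i,\qquad\mbox{so that}\qquad (I+DA^TA)w^i=e_i .
\]
We say that $x$ has {\em order $k$} if it is a linear combination of $\bx$ and at most $k$ of the $w^i$.

The best lower bound of \cite[Section 3]{todd} minimizes $\Gamma(x)$ over the $x$ in the span of $\bx$ and $w^j$ that have $x_j=1$. The bound of \cite{bt} uses $x=\sqrt{h_j/f}\,\bx+w^j$, computed after setting $d_j$ to zero. A change in $d_j$ rescales $w^j$ and adds a multiple of $w^j$ to $\bx$. So it alters neither this span nor the coefficient of $\bx$, and both bounds come from vectors of order $1$.

\subsection{Steps}

An {\em increase step} chooses $j\le m$ with $s_j<0$ and has three parts, as in \cite[Section 6]{todd}.
\begin{itemize}
\item[(a)] Raise $d_j$ until $s_j=0$.
\item[(b)] Possibly raise $l_j$, to at most $u_j-\Gamma(x)$ for some $x$ of order $k$ with $x_j=1$, while raising $d_j$ so that $p_j$ is constant.
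\item[(c)] Raise $d_j$ further, keeping $q_j\le fh_j/n$.
\end{itemize}
Part (b) adds a nonnegative multiple of $(a_j^Ty-u_j)^2$ to (\ref{eq:ell}), so it leaves $\by$, $\bx$ and $f$ unchanged. No part increases $g$. The SEA chooses $j$ to maximize $-s_j/\sqrt{h_j}$, and ends (c) at $q_j=fh_j/n$. The OEA maximizes $-s_j/\|a_j\|$, and ends (c) at $q_j=fh_j/N$, where $N$ is the number of inequalities including the bounds. We call both choices of $j$ {\em greedy}.

\begin{lemma}\label{lm:step}
Part (a) raises $p_j$ by $|s_j|/h_j$ and lowers $f$ by $s_j^2/h_j$, evaluated at its start. Part (c) raises $p_j$ by $s_j/h_j$ and $f$ by $s_j^2/h_j$, evaluated at its end, where $q_j/(2v_j)\le s_j\le fh_j/(nv_j)$.
\end{lemma}

\begin{proof}
Use (\ref{eq:update}) and $t_j-t_j^+=\Delta h_jt_j^+=\Delta h_j^+t_j$. In (a) we have $t_j^+=v_j$, and in (c) we have $0<t_j^+\le t_j=v_j$.
\end{proof}

A {\em decrease step} lowers one weight, possibly to zero, without increasing the volume. For a weight $b_i$ we also require
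\begin{equation}\label{eq:elig}
1-\by_i^2\ge2fB_{ii}/n ,
\end{equation}
which is the condition $\alpha\beta\le-2/n$ for decrease and drop steps in \cite{todd}. As functions of $d_j$, $f$ is convex and $(\det H)^{1/n}$ is concave and increasing. Hence neither $g$ nor $f$ exceeds its starting value at any point of a decrease step on $d_j$.

A {\em run of order $k$} is any sequence of such steps from the initial state; each step is one iteration. It may stop only if $f\le0$ or if some nonzero $x$ of order $k$ has $\Gamma(x)\le0$. This includes the infeasibility tests of \cite{todd}. We let the weights and lower bounds vary continuously within each step, so that a run is a continuous path of states.

\section{When the best lower bound is weak}\label{sec:weak}

Write $u=A^Ty_0+\xi$, where $y_0$ is a point that nearly satisfies all the constraints with equality, and put
\[
R:=\|y_0\|,\qquad T:=(R\sqrt n)^{1/2},\qquad z:=\by-y_0 .
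\]
Then (\ref{eq:f}) becomes
\begin{equation}\label{eq:fz}
f=n-R^2+\|z\|^2+2\xi^T\bx+s^TDs .
\end{equation}
Fix $L\ge2$, and call a vector {\em sparse} if it has at most $n/L$ nonzero components. In this section and the next we assume the following.
\begin{itemize}
\item[(A1)] $m\le Ln$, $\|A\|\le L$, $\|y_0\|_\infty\le1/2$, $R\ge n^{1/6}$, and $\|\xi\|\le LR/\sqrt n$.
\item[(A2)] $\|Aw\|_1\ge\sqrt n\,\|w\|/L$, and hence $\|Aw\|\ge\|w\|/L$, for all sparse $w$.
\item[(A3)] $\max_j(a_j^TAw-u_j)\ge R/(L\sqrt n)$ for all sparse $w$.
\item[(A4)] The vectors $y_0/R$, $A^Ty_0/R$ and $A^Te_1,\dots,A^Te_n$ have $\ell_4$-norm at most $Ln^{-1/4}$.
\end{itemize}
Note that $R^2\le n/4$ and $R\le T\le\sqrt n$. Let $\theta:=1/(12L^5)$. The letters $c$ and $C$ denote positive constants that depend only on $L$ and may change from line to line. We take $\eta>0$ small enough in terms of $L$, and then $n$ large enough; $c$ and $C$ do not depend on $\eta$.

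\begin{definition}
A state is {\em tame} if $b=e$ and
\begin{itemize}
\item[\rm(T1)] at most $\eta n$ of the weights $d_j$ exceed $\eta$;
\item[\rm(T2)] $\|\bx\|\le\eta T^2$; and
\item[\rm(T3)] either $d$ has at most $n/(2L)$ nonzero components, or $\|z\|^2\le(1-\theta)R^2$.
\end{itemize}
\end{definition}

The second alternative in (T3) keeps $\by$ away from the middle of the box. Then $A\bx=-\by$ is large, and a dual vector must pay for any multiple of $\bx$ that it contains. In a tame state $|\xi^T\bx|\le L\eta R^2$, so (\ref{eq:fz}) gives
\begin{equation}\label{eq:z}
\|z\|^2\le f-n+(1+2L\eta)R^2 .
\end{equation}

\begin{lemma}\label{lm:tame}
In a tame state the following hold.
\begin{itemize}
\item[\rm(i)] $f\ge n-1.2R^2\ge0.7n$, and (\ref{eq:elig}) fails for every $i$.
\item[\rm(ii)] $h_j\ge c/(1+d_j)$ for every $j$.
\item[\rm(iii)] For every $x$ of order $\eta n$ and every $j$,
\[
\Gamma(x)\ge\frac{cT^2|x_j|}{R+|\bx_j|}.
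\]
Under the first alternative in {\rm(T3)} we even have $\Gamma(x)\ge c\sqrt n\,|x_j|$.
\end{itemize}
In particular, a run of order $\eta n$ cannot stop in a tame state.
\end{lemma}

\begin{proof}
The bound on $f$ follows from (\ref{eq:z}). Let $S:=\{j:d_j>\eta\}$. We use the inequality $a^TBa\ge(a^Ty)^2/y^THy$. By (A2), (A4) and H\"older's inequality, the projection of $e_i$ on the span of the columns in $S$ has norm at most $L\|(A^Te_i)_S\|\le L^2\eta^{1/4}$. Taking for $y$ the complementary projection gives
\[
B_{ii}\ge(1-L^4\eta^{1/2})/(1+\eta L^2)\ge0.9 .
\]
So $2fB_{ii}/n>1$, which proves (i). Next let $y$ be the projection of $a_j$ orthogonal to the columns in $S\setminus\{j\}$. Then $a_j^Ty=\|y\|^2\ge L^{-2}$ by (A2), so $1/h_j\le(1+\eta L^2)L^2+d_j$. This is (ii).

For (iii), $\|y_0\|_\infty\le1/2$ gives
\begin{equation}\label{eq:gam}
\Gamma(x)\ge\tfrac12\|Ax\|_1-\|\xi\|\,\|x\| .
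\end{equation}
Under the first alternative in (T3), $x$ is sparse, and (A2) yields $\Gamma(x)\ge c\sqrt n\,\|x\|$. This suffices, since $T^2/R=\sqrt n$.

Now assume the second alternative, so that $\|\by\|\le2R$ and $2y_0^T\by\ge\theta R^2$. Write $x=\mu\bx+w$, where $w$ is a combination of the $w^i$, $i\in J$, and $|J|\le\eta n$. For $i\notin J$ we have $w_i=-d_i(A^TAw)_i$. So the part of $w$ outside $S\cup J$ has norm at most $\eta L^2\|w\|$, while $|S\cup J|\le2\eta n$. Applying (A2) and (A4) to the part inside $S\cup J$, and $\|A\|\le L$ to the rest, we obtain
\begin{equation}\label{eq:aw}
\|Aw\|_1\ge\frac{\sqrt n}{3L}\|w\|,\qquad |y_0^TAw|\le C\eta^{1/4}R\|w\| .
\end{equation}
We claim that $Ax=Aw-\mu\by$ satisfies
\begin{equation}\label{eq:ax}
\|Ax\|_1\ge c\sqrt n\,(|\mu|R+\|w\|).
\end{equation}
If $\|w\|\ge12L|\mu|R$, this follows from (\ref{eq:aw}) and $\|\by\|_1\le2R\sqrt n$. Otherwise $\|Ax\|\le C|\mu|R$, and (\ref{eq:aw}) gives $|y_0^TAx|\ge\theta|\mu|R^2/4$. By H\"older's inequality,
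\[
(y_0^TAx)^2\le\|y_0\|_4^2\,\|Ax\|_{4/3}^2\le\|y_0\|_4^2\,\|Ax\|_1\|Ax\| .
\]
With (A4) this gives $\|Ax\|_1\ge c\sqrt n\,|\mu|R$, and (\ref{eq:ax}) holds again.

By (A1) and (T2), $\|\xi\|\,\|x\|\le L(\eta\sqrt n\,|\mu|R+\|w\|)$, which is negligible beside (\ref{eq:ax}). So $\Gamma(x)\ge c\sqrt n(|\mu|R+\|w\|)$. Finally, $|x_j|\le(|\mu|R+\|w\|)(1+|\bx_j|/R)$.
\end{proof}

\section{A lower bound on the number of iterations}\label{sec:lower}

The {\em opening} of a run lasts until the end of its $\lfloor n/(2L)\rfloor$-th increase step. During the opening, (T3) holds automatically. Let $p_j^*$ denote the largest value that $p_j$ has taken so far.

\begin{lemma}\label{lm:open}
Consider a run of order $\eta n$ whose increase steps are greedy during the opening. Suppose that so far it has been tame, with $f\le3n$. Then
\begin{equation}\label{eq:width}
v_j\ge\frac{cT^2}{R+p_j^*}\qquad\mbox{and}\qquad d_j\le\frac{Cp_j^*(R+p_j^*)}{T^2}\qquad\mbox{for all }j.
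\end{equation}
If the opening is complete, then $f\le n-3\theta R^2$ at its end.
\end{lemma}

\begin{proof}
Initially $w^j=e_j$ and $2v_j=\Gamma(e_j)$. When $l_j$ is raised, $\bx_j=p_j\le p_j^*$ and the new $2v_j$ is at least $\Gamma(x)$. So (\ref{eq:width}) follows from Lemma \ref{lm:tame}(iii) and $d_j=p_j/v_j$.

During the opening, the same lemma gives $v_j\ge c\sqrt n$. By Lemma \ref{lm:step}, each part (c) then raises $f$ by at most $C/n$. Since $\by=-A\bx$ with $\bx$ sparse, and $\sqrt{h_i}\le\|a_i\|\le L$ for all $i$, (A3) shows that either greedy rule finds $j$ with $s_j^2/h_j\ge R^2/(L^4n)$. Part (a) lowers $f$ by at least this much, and decrease steps do not raise it. For large $n$ the total decrease is at least $R^2/(4L^5)=3\theta R^2$.
\end{proof}

\begin{theorem}\label{th:main}
For each $L\ge2$ there is $\eta>0$ such that the following holds for large $n$. Under {\rm(A1)--(A4)}, every run of order $\eta n$ whose increase steps are greedy during the opening takes at least $\eta^8R^3\sqrt n$ iterations.
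\end{theorem}

As in the analysis of the relaxation method \cite{agmon,ms}, we charge the squares of the step lengths to a decreasing function. A few weights may become very large, and their lower bounds may then really improve. We therefore measure step lengths by the potential
\[
\Phi:=\sum_j\ln(1+p_j^*/T).
\]

\begin{proof}
Let $K\le\eta^8R^3\sqrt n=\eta^8R^2T^2$. Suppose that the run has been tame, with $f\le3n$, up to some point within its first $K$ steps. We show that at this point these conditions hold with room to spare. They are closed conditions, and by Lemma \ref{lm:tame}(i) no step can begin to change $b$ in a tame state. So it will follow by continuity that they hold throughout the $K$ steps, and the run cannot stop.

The potential grows only on segments of parts (a) and (c) along which $p_j=p_j^*$. There are at most $2K$ such segments. On each of them $t_j\ge v_j/2$. Indeed, (\ref{eq:width}) gives $v_j^2\ge cn$ if $p_j\le R$, and $d_jv_j^2\ge cT^2$ otherwise. In both cases $v_j^2\ge cT^2h_j$, whereas $v_j^2-t_j^2=q_j\le3h_j$ and $t_j>0$.

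Consider one segment, on which $d_j$ rises by $\Delta$. Put $\sigma:=\Delta h_j^+<1$ and $\epsilon:=\Delta^2h_j(t_j^+)^2/f^+$. From (\ref{eq:update}) and $q_j^+\le f^+h_j^+/n$,
\[
f/f^+\ge1-\sigma/n+\epsilon\ge(1-\sigma/n)(1+\epsilon).
\]
In particular $\epsilon\le f/f^+\le5$. Since $(1-\sigma/n)^n\ge1-\sigma=\det H/\det H^+$, we get
\[
g-g^+\ge n\ln(1+\epsilon)\ge c\,h_j(p_j^+-p_j)^2 .
\]
Lemma \ref{lm:tame}(ii) and (\ref{eq:width}) give $h_j\ge c(1+p_j/T)^{-2}$. Also $\Phi^+-\Phi\le(p_j^+-p_j)/(T+p_j)$. Hence
\[
g-g^+\ge cT^2(\Phi^+-\Phi)^2 .
\]
The other portions of the run do not increase $g$, whose initial value is $n\ln n$. The Cauchy--Schwarz inequality therefore yields
\begin{equation}\label{eq:phi}
\Phi^2\le\frac{CK}{T^2}\Big(n\ln\frac nf+\ln\det H\Big).
\end{equation}
Here $n\ln(n/f)\le CR^2$ by Lemma \ref{lm:tame}(i). Hadamard's inequality for $I+D^{1/2}A^TAD^{1/2}$, together with (\ref{eq:width}) and $R\le T$, gives
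\[
\ln\det H\le\sum_j\ln(1+L^2d_j)\le\sum_j\ln\big[(1+Cp_j^*/T)(1+p_j^*/T)\big]\le C\Phi .
\]
So (\ref{eq:phi}) implies $\Phi^2\le C\eta^8R^2(R^2+\Phi)$. Consequently both $\Phi$ and $\ln\det H$ are at most $C\eta^4R^2$.

We now recover the conditions. Let $f_1\le n$ be the value of $f$ at the start, or at the end of the opening if that has passed. Then $g\le n\ln f_1$, so
\[
f\le f_1(\det H)^{1/n}\le f_1+C\eta^4R^2<2n .
\]
By (\ref{eq:z}) and Lemma \ref{lm:open}, $\|z\|^2\le2R^2$ during the opening, and $\|z\|^2\le(1-2\theta)R^2$ from its end onwards. This gives (T3).

Let $S:=\{j:p_j^*>\eta^2R\}$. Each member contributes at least $\eta^2R/(2T)$ to $\Phi$, so $|S|\le C\eta^2RT\le\eta n$. For $j\notin S$, (\ref{eq:width}) gives $d_j\le C\eta^2\le\eta/2$. This gives (T1).

Lastly, $\|s\|=\|\xi-A^Tz\|\le CR$. So the part $\bx'$ of $\bx=p-Ds$ outside $S$ has norm at most $C(\eta^2T^2+R)$. The part inside $S$ is sparse, and by (A2) its norm is at most $L\|\by+A\bx'\|$. Thus $\|\bx\|\le C(\eta^2T^2+R)\le\eta T^2/2$, which gives (T2).
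\end{proof}

\section{The random test problems}\label{sec:random}

The infeasible problems of \cite[Section 7.1]{todd} have $1.4n\le m\le4n$. They are built from independent ingredients: a standard Gaussian $n\times m$ matrix $G$, a vector $x^*$ uniform in $[0,1]^m$, a standard Gaussian $\hat\xi\in\R^m$, and a planted point $\hat y_0$ that is $100$ times a standard Gaussian vector. One sets
\[
P:=I-\frac{x^*e^T}{e^Tx^*},\qquad \hat A:=GP,\qquad \hat u:=\pm(\hat A^T\hat y_0+\hat\xi),
\]
with the sign chosen so that $\hat u^Tx^*<0$. Since $\hat Ax^*=0$, the system $\hat A^Ty\le\hat u$ is infeasible.

The box is meant to be large compared with $\hat y_0$, and we condition on
\begin{equation}\label{eq:cond}
\|\hat y_0\|_\infty\le M/2 .
\end{equation}
For the value $M=10{,}000$ used in \cite{todd}, this event fails with probability at most $2n\exp(-1250)$. ``With high probability'' will mean with probability tending to $1$ as $n\to\infty$.

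\begin{theorem}\label{th:random}
There are absolute constants $c,\eta>0$ with the following property. Let $1000\le M\le n^{1/3}$, and condition on (\ref{eq:cond}). With high probability, every run of order $\eta n$ whose first $n$ increase steps are greedy takes at least $cn^2/M^3$ iterations. This includes the OEA, and the SEA with or without decrease and drop steps, when violated constraints are chosen among the original ones.
\end{theorem}

For $M=300\sqrt{\ln n}$, the event (\ref{eq:cond}) itself has high probability, and we obtain $\Omega(n^2/(\ln n)^{3/2})$ without conditioning.

\begin{proof}
Put $A:=\hat A/\sqrt n$, $y_0:=\pm\hat y_0/M$ and $\xi:=\pm\hat\xi/(M\sqrt n)$. This rescaling does not affect the algorithms. We verify (A1)--(A4) for both signs with an absolute constant $L$, noting that they become weaker as $L$ grows. We use standard facts on Gaussian concentration, norms of Gaussian matrices, and nets \cite{ver}.

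With high probability $\|G\|\le4\sqrt n$, $e^Tx^*\ge m/3$, $\prod_jx_j^*\ge9^{-m}$, $\|\hat\xi\|\le3\sqrt n$, and $\|\hat\xi\|_\infty\le C\sqrt{\ln n}$. Given (\ref{eq:cond}), the components of $\hat y_0$ are independent truncated Gaussians, so with high probability
\begin{equation}\label{eq:R}
90\sqrt n/M\le R\le110\sqrt n/M,\qquad \|y_0\|_4\le CRn^{-1/4}.
\end{equation}
Since $\|P\|\le4$, (A1) follows. For a unit vector $y$ we have $\hat A^Ty=G^Ty-\kappa e$ with $|\kappa|\le12$. If $y$ is independent of $G$, then $\|G^Ty\|_4\le Cn^{1/4}$ except with probability $\exp(-c\sqrt n)$. This gives (A4).

For (A2) and (A3), let $\omega\in\R^k$ be standard Gaussian, let $\kappa\in\R$, and let $\delta,\lambda_1,\dots,\lambda_k>0$. Then ${\rm E}\exp(-\lambda_i|\omega_i-\kappa|/\delta)\le\delta/\lambda_i$, so by Markov's inequality
\begin{equation}\label{eq:small}
\Pr\Big\{\sum_i\lambda_i|\omega_i-\kappa|\le\delta k\Big\}\le(3\delta)^k\Big/\prod_i\lambda_i .
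\end{equation}

If $w$ is sparse and $L\ge36$, then $\|Pw-w\|\le\|w\|/2$. The vectors $Pw$ lie in at most $2^m$ subspaces of dimension at most $n/2$, whose unit spheres have $\delta$-nets with at most $2^m(3/\delta)^{n/2}$ points in all. By (\ref{eq:small}), a net point $w'$ has $\|Gw'\|_1\le5\delta n$ with probability at most $(15\delta)^n$. For a small absolute $\delta$, with high probability this happens at no net point. Since $\|G\|\le4\sqrt n$, we then have $\|GPw\|_1\ge\delta n\|Pw\|$ for all sparse $w$. This gives (A2).

Similarly, take a $\delta$-net of $(C/\delta)^{n+1}$ points for the pairs $(y,\kappa)$ with $\|y\|=1$ and $|\kappa|\le12$. At each point, $\sum_jx_j^*|(G^Ty)_j-\kappa|\le6\delta m$ has probability at most $(C\delta)^m$. Since $m\ge1.4n$, for small $\delta$ this sum is, with high probability, at least $\delta m$ for all pairs. Because $(x^*)^T\hat A^Ty=0$, it follows that
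\[
\max_ja_j^Ty\ge\delta\|y\|/(2\sqrt n)\qquad\mbox{for all }y .
\]
Suppose (A2) and (A4) hold with the constant $L_0$. The projection of $y_0$ on the span of any $n/L$ columns then has norm at most $L_0^2L^{-1/4}R$. So for large $L$ we have $\|Aw-y_0\|\ge R/2$ for all sparse $w$. Taking $y=Aw-y_0$ and using $\|\xi\|_\infty=o(R/\sqrt n)$ gives (A3). Now apply Theorem \ref{th:main} and (\ref{eq:R}).
\end{proof}

\section{An example with exponent $5/3$}\label{sec:simplex}

Our lower bound weakens as $M$ grows, although the usual analysis suggests that a larger box can only cost iterations. We now show that a larger box can really help.

Let $m=n+1$, and let $a_1,\dots,a_m$ be unit vectors with $a_i^Ta_j=-1/n$ for $i\ne j$, rotated by a uniformly random orthogonal matrix. Independently, let $y_0=\hat y_0/M$ be as in Section \ref{sec:random}, conditioned on (\ref{eq:cond}). Put
\[
\tau:=1/(M\sqrt n),\qquad u:=A^Ty_0-\tau e .
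\]
In the original units the system is $\hat A^Ty\le\hat A^T\hat y_0-e$ with $\hat A=\sqrt nA$. It is infeasible because $Ae=0$. We apply the OEA of Section \ref{sec:alg} with any $N\in[2n,4n]$, which covers both ways of counting the bounds.

\begin{theorem}\label{th:simplex}
With high probability the following hold, with absolute constants.
\begin{itemize}
\item[\rm(i)] If $M\ge1000$, the OEA with the best lower bound stops within
\[
C\,(n^{5/3}+n^2/M)\ln(nM)
\]
iterations.
\item[\rm(ii)] If $1000\le M\le n^{1/3}$, it takes at least $cn^2/M$ iterations.
\item[\rm(iii)] If $M\ge n^{1/3}$, the OEA that uses the bound of \cite{bt} instead, and stops only when that bound reaches $u_j$ or when $f\le0$, takes at least $cn^2$ iterations.
\end{itemize}
\end{theorem}

\subsection{The structure of the iterates}

Let $V:=\max_i(-s_i)$ be the largest violation. From $A^TA=(mI-ee^T)/n$ and $\by=-A\bx$ we obtain
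\begin{equation}\label{eq:bal}
\bx_i=\frac{e^T\bx}{m}-\frac nm\,a_i^T\by .
\end{equation}
The components of $\zeta:=A^Tz=-s-\tau e$ sum to zero, and $\|\zeta\|^2=(m/n)\|z\|^2$. Expanding $\sum_i(\zeta_{\max}-\zeta_i)(\zeta_i-\zeta_{\min})\ge0$ shows that $\|\zeta\|^2\le m\zeta_{\max}|\zeta_{\min}|$. Hence
\begin{equation}\label{eq:zV}
V\ge\tau,\qquad \|z\|^2\le nV(\tau+\max_is_i).
\end{equation}

\begin{lemma}\label{lm:mono}
A step at $j$ does not increase $s_i$ for any $i\ne j$. At all times $\bx\ge0$, $f\le3n$, and $\bx_is_i\le2$ for all $i$.
\end{lemma}

\begin{proof}
Let $\rho:=A^TBa_j$. Multiplying $HBa_j=a_j$ by $a_i^T$ gives $(1+md_i/n)\rho_i=(d^T\rho-1)/n$ for $i\ne j$. So these $\rho_i$ have a common sign. They sum to $-h_j$, and hence are negative. The first claim now follows from (\ref{eq:update}).

Let $F$ be the largest value of $f$ so far. During a step at $i$ we have $t_i>0$ and $d_iq_i\le F/N$. Steps at other indices increase $t_i$, and so preserve both inequalities. Thus $\bx\ge0$, and (\ref{eq:f}) gives $F\le n+mF/N$, whence $F\le3n$. If $s_i>0$, then $\bx_is_i\le d_iq_i\le2$.
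\end{proof}

\subsection{The upper bound}

The argument rests on a trade-off. If the center is far from $y_0$, the cut is deep. If it is near $y_0$ and $M$ is large, then $\bx$ is almost a certificate, so the best lower bound is close to $u_j$.

\begin{proof}[Proof of Theorem \ref{th:simplex}(i)]
Since $\bx\ge0$,
\begin{equation}\label{eq:gx}
\Gamma(\bx)=u^T\bx+\|\by\|_1\le2\sqrt n\,\|\by\|-\tau e^T\bx .
\end{equation}
We first show that
\begin{equation}\label{eq:alive}
\Gamma(\bx)\ge0\quad\mbox{implies}\quad e^T\bx\le6n/\tau\ \mbox{ and }\ f\ge n/7 .
\end{equation}
If $\Gamma(\bx)\ge0$, then (\ref{eq:f}) gives $f\ge(\sqrt n-\|\by\|)^2$. So $\|\by\|\le3\sqrt n$, and the first bound follows from (\ref{eq:gx}). If $\tau e^T\bx\le n/4$, then (\ref{eq:fz}) gives $f\ge n/4$. Otherwise, (\ref{eq:bal}) and $M\ge1000$ give $\bx_i\ge100\sqrt n$ for all $i$. Then $\zeta_i\ge-1/(40\sqrt n)$ by Lemma \ref{lm:mono}, so $\|z\|\le\|\zeta\|_1\le\sqrt n/10$. Thus $\|\by\|\le0.6\sqrt n$ and $f\ge n/7$.

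Fix $j$, and consider a step at $j$ in which the algorithm does not stop. Write $p$ and $v$ for $p_j$ and $v_j$ before the step, and $v'$ for $v_j$ after it. The search for the best bound includes $\bx/\bx_j$, taken after part (a). So (\ref{eq:alive}) applies there. It shows that $p\le6n/\tau$ and, by Lemma \ref{lm:step}, that
\begin{equation}\label{eq:gain}
\mbox{(a) raises $p_j$ by at least $V\max\{1,p/v\}$,}\qquad
\mbox{(c) raises it by at least $c/v'$.}
\end{equation}
If $p>0$, the search also includes $\bx/\bx_j$ taken before the step, when $\bx_j\ge p$. By (\ref{eq:gx}), with $\by$ and $z$ taken before the step,
\begin{equation}\label{eq:pv}
pv'\le\sqrt n\,\|\by\|\le T^2+\sqrt n\,\|z\| .
\end{equation}
(Should the best bound equal $u_j$ exactly, a case excluded in \cite{todd}, we use a slightly smaller one with $2v'\le\tau$. Then (\ref{eq:pv}) still follows from (\ref{eq:gx}).)

Since $v_j\le\sqrt n$, (\ref{eq:gain}) shows that at most $1+CT^2$ of these steps have $p\le4R$. At each step but the first, $c/v\le p\le6n/\tau$, so at most $C\ln(n/\tau)$ of them have $v'<v/2$. Let $\Theta:=T^2+n^{2/3}$. We claim that every other step multiplies $p_j$ by at least $1+c/\Theta$.

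If $pv'\le2\Theta$, part (c) does so by (\ref{eq:gain}). So assume $pv'>2\Theta$. Since $j$ is most violated, (\ref{eq:bal}) gives $\bx_i\ge\bx_j-2R\ge p/2$ for all $i$. Hence $s_i\le4/p$ by Lemma \ref{lm:mono}, and (\ref{eq:zV}) and (\ref{eq:pv}) yield
\[
V^2+\frac{4V}{p}\ \ge\ \frac{\|z\|^2}{n}\ \ge\ \frac{(pv')^2}{4n^2}.
\]
One of the two terms on the left is at least half the right-hand side. So either
\[
\frac Vp\ge\frac{(pv')^2}{32n^2}\ge\frac{n^{-2/3}}8
\qquad\mbox{or}\qquad
\frac V{\sqrt{pv}}\ge\frac{\sqrt{pv'}}{4n}\ge\frac{n^{-2/3}}4 .
\]
By (\ref{eq:gain}), the relative increase of $p_j$ in part (a) is at least $V\max\{1/p,1/v\}$, which is at least both $V/p$ and $V/\sqrt{pv}$. This proves the claim.

In these steps $c/\sqrt n\le p\le6n/\tau$. So each index is chosen at most $C\Theta\ln(n/\tau)$ times. Finally, $T^2\le110n/M$ by (\ref{eq:R}).
\end{proof}

\subsection{The lower bounds}

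We first check the assumptions of Section \ref{sec:weak}. For $M\le n^{1/3}$, (A1) follows from (\ref{eq:R}). For sparse $w$ we have $\|Aw\|^2\ge\|w\|^2/2$. A uniform unit vector is a normalized Gaussian vector, independent of the norm, which is at most $2\sqrt n$ with probability at least $1/2$. So by (\ref{eq:small}) its $\ell_1$-norm is at most $\delta\sqrt n$ with probability at most $2(6\delta)^n$. The net argument of Section \ref{sec:random} then gives (A2).

For a fixed unit vector $y$, $A^Ty$ is uniform on the sphere of radius $\sqrt{m/n}$ in $e^\perp$, so it is a centered and normalized Gaussian vector. With high probability, therefore, (A4) holds,
\begin{equation}\label{eq:u}
\|u\|_\infty\le CR\sqrt{(\ln n)/n},
\end{equation}
and each of $\pm A^Ty_0$ has at least $m/4$ components above $R/(2\sqrt n)$. Now $A^TAw$ is constant outside the support of $w$. So for sparse $w$ and $L\ge8$, at least $m/8$ components of $A^T(Aw-y_0)$ exceed $R/(2\sqrt n)$ in absolute value. Since all the components sum to zero, (A3) follows.

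Next we bound the growth of $p$. Suppose that, up to some point within the first $K$ steps, $v_j\ge c\sqrt n$ and $d_j\le1/2$ for all $j$, and $\|z\|\le\sqrt n$. Then $h_j\ge1/2$. By Lemma \ref{lm:step}, each part (c) raises $f$ by at most $C/n$, and both $p_j$ and $s_j$ by at most $C/\sqrt n$. By (\ref{eq:update}), a part (a), complete or not, lowers $f$ by at least half the square of the increase in $p_j$. These squares therefore sum to at most $2(n-f)+CK/n$, and
\[
e^Tp\le C\big(\sqrt{K(n-f)_+}+K/\sqrt n\big).
\]
During part (a) we have $p_j\le\bx_j$ and $a_j^T\by\ge u_j$. Also $e^T\bx=e^Tp-d^Ts\le e^Tp+Cn$. So (\ref{eq:bal}) and (\ref{eq:u}) give
\begin{equation}\label{eq:pmax}
\max_jp_j\le C\Big(\frac{\sqrt{K(n-f)_+}}n+\frac K{n^{3/2}}+\sqrt{\ln n}\Big).
\end{equation}
Both remaining proofs use the continuity argument of Theorem \ref{th:main}.

\begin{proof}[Proof of Theorem \ref{th:simplex}(ii)]
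Let $K\le\eta^6n^{3/2}R$. Suppose that so far the run has been tame, with all $p_j\le\eta^2R$. By (\ref{eq:width}), $v_j\ge c\sqrt n$ and $d_j\le C\eta^2$, so (T1) holds with room to spare.

If a step does not lower $f$, then $V^2\le C/n$ at its start. By Lemma \ref{lm:mono}, $\max_is_i\le\|u\|_\infty+C/\sqrt n$. So (\ref{eq:zV}) and (\ref{eq:u}) give $\|z\|^2\le CR\sqrt{\ln n}=o(R^2)$. By (\ref{eq:fz}) and $\xi^T\bx\le0$, such a step starts and ends with $f\le n-R^2/2$. Hence $f\le n$ always, and by Lemma \ref{lm:open}, $f\le n-3\theta R^2$ from the end of the opening onwards. Then (\ref{eq:z}) gives $\|z\|^2\le2R^2$ always, and $\|z\|^2\le(1-2\theta)R^2$ after the opening.

Since $n-f\le2R^2$, (\ref{eq:pmax}) now gives $p_j\le C\eta^3R\le\eta^2R/2$. Also $\|\bx\|\le\|p\|+\|s\|\le\eta T^2/2$. So the run remains tame for $\eta^6n^{3/2}R$ steps, and (\ref{eq:R}) completes the proof.
\end{proof}

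\begin{proof}[Proof of Theorem \ref{th:simplex}(iii)]
Now $R\le110n^{1/6}$ and $\|\xi\|\le2n^{-1/3}$. Let $K\le\eta^3n^2$, and suppose that so far
\[
\|\by\|\le\eta\sqrt n,\qquad p_j\le\eta^2\sqrt n,\qquad v_j\ge\sqrt n/(40L)\qquad\mbox{for all }j .
\]
By (A2) and (\ref{eq:gam}), this holds initially. Then $d_j\le\eta$ and $\|\bx\|\le n$, so $f\ge n-Cn^{2/3}$ by (\ref{eq:fz}). Also $f\le n+CK/n$, so (\ref{eq:fz}) gives $\|z\|^2\le C\eta^3n$, and $\|\by\|\le\eta\sqrt n/2$. By (\ref{eq:pmax}), $p_j\le\eta^2\sqrt n/2$.

It remains to check each new bound. Setting $d_j$ to zero for a violated constraint does not lower $f$. So, in the state after part (a), the vector of \cite{bt} is $x=\mu\bx+w$, with $0\le\mu\le f^{-1/2}\le2/\sqrt n$ and $w$ a multiple of $w^j$. Here $w_j=1-\mu p_j\ge1/2$. The first inequality in (\ref{eq:aw}) used only (T1), (A2) and $\|A\|\le L$. With (\ref{eq:gam}) it gives
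\[
\Gamma(x)\ge\frac{\sqrt n}{6L}\|w\|-\eta\sqrt n-2n^{-1/3}(2\sqrt n+\|w\|)\ge\frac{\sqrt n}{20L}.
\]
Thus the bound on $v_j$ is preserved, and the algorithm does not stop within $K$ steps.
\end{proof}

Our constants are small, so the theorems do not predict the counts in \cite{todd} for $n\le500$. Nor have we treated feasible problems, the other two initializations, or runs that increase the weight on an artificial bound. The closeness of $5/3$ to the observed exponent suggests that the mechanism of Theorem \ref{th:simplex}(i) may also operate on Gaussian problems when $M$ is large compared with $n^{1/3}$. We have not proved this, since Lemma \ref{lm:mono} depends on the simplex. Theorem \ref{th:random} shows that, for the runs considered here, any gain in the order of growth on those problems requires $M$ to grow with $n$.

\end{document}
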